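# A necessary and sufficient constraint qualification and conjugate duality for composed convex optimization problems with integrality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a feasible cone constrained convex problem in $\mathbb R^n$ in which $d\ge0$ linear forms must take integer values, and attach to it a Fenchel-Lagrange dual with $2^d$ multipliers. We give a constraint qualification which is necessary and sufficient for strong duality to hold for every real-valued convex objective function on the ground set. Semicontinuity, boundedness, rational data and primal attainment are not assumed, and the number $2^d$ cannot be lowered. A relative interior condition is shown to be sufficient, and also necessary when every feasible integer value admits a generalized Slater point. The results carry over to composed objective functions that satisfy the relative interior condition of Boţ, Grad and Wanka, whose strong duality theorems follow for $d=0$. As an application we obtain, under these conditions, a formula for the conjugate of a composition relative to a mixed-integer set.

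**Keywords.** Conjugate functions, Fenchel-Lagrange duality, composed convex functions, constraint qualifications, mixed-integer optimization

**AMS subject classification (2020).** 49N15, 90C11, 90C25, 90C46

## 1 Introduction

Boţ, Grad and Wanka [5] studied the minimization of a convex function over a convex set $X\subseteq\mathbb R^n$ subject to a cone constraint $g(x)\in-C$. They proved strong Fenchel-Lagrange duality under the condition $0\in\operatorname{ri}(g(X)+C)$ of Frenk and Kassay [9], and extended this to composed objective functions $f\circ F$. Their theorems need no semicontinuity. However, their condition is only sufficient, and the feasible set has to be convex.

The convex theory has since been developed in several ways. Burke, Hoheisel and Nguyen [7] work with a weaker monotonicity assumption on $f$, and Vielma [19] treats compositions without cone convexity. Constraint qualifications that characterize Lagrange duality were given by Jeyakumar [12] and by Fang, Li and Ng [8], among others. Scott [18] avoids qualification conditions by facial reduction.

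When some variables are integer, a single multiplier usually leaves a gap. The work closest to ours is that of Baes, Oertel and Weismantel [2], to whom the idea of a dual with $2^d$ multipliers for $d$ integer variables is due. They treat finitely many scalar inequalities, under a mixed-integer Slater condition and a compactness assumption. Related optimality certificates appear in [3]. For conic linear problems there are strong duals whose variable is a subadditive function ([13], [16]), and exact augmented Lagrangian duals for linear constraints are studied in [4]. We know of no published characterization of the constraint systems for which finitely many ordinary multipliers give strong duality.

This paper gives such a characterization. For a feasible system
$$x\in X,\qquad g(x)\in-C,\qquad Tx\in\mathbb Z^d$$
we state a condition $(CQ)$ which holds if and only if the Fenchel-Lagrange dual with $2^d$ multipliers is a strong dual for every convex $f:X\to\mathbb R$. If $(CQ)$ fails, there is an objective function for which no finite number of multipliers gives strong duality. The condition involves all affine subspaces spanned by integer points. For unbounded problems it is not enough to check a Slater condition for the continuous relaxation and for each feasible integer value. We show exactly what has to be added to it.

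Section 2 treats the cone constrained problem and contains the main theorem, a relative interior form of the constraint qualification, and examples. Section 3 deals with composed objective functions, Section 4 derives the conjugate formula, and Section 5 concludes.

## 2 The cone constrained mixed-integer problem

### 2.1 Preliminaries

Norms and distances are Euclidean. We write $\operatorname{ri}$, $\operatorname{aff}$ and $\operatorname{conv}$ for the relative interior, affine hull and convex hull, with $\operatorname{aff}\emptyset=\emptyset$, $\inf\emptyset=+\infty$ and $\mathbb R^0=\mathbb Z^0=\{0\}$. The optimal value of a problem $(P)$ is $v(P)$. The conjugate of a function $h$ relative to a set $U$ is
$$h_U^*(p)=\sup_{x\in U}\{p^Tx-h(x)\}.$$
For a non-empty closed convex cone $K\subseteq\mathbb R^k$ we put $K^*=\{q:q^Ty\ge0\ \forall y\in K\}$.

**Definition 1.** A function $f:D\to\mathbb R$, $D\subseteq\mathbb R^k$, is *$K$-increasing* if $f(y)\ge f(y')$ whenever $y,y'\in D$ and $y-y'\in K$. A map $F$ from a convex set $X$ to $\mathbb R^k$ is *$K$-convex* if $\theta F(x)+(1-\theta)F(x')-F(\theta x+(1-\theta)x')\in K$ for all $x,x'\in X$ and $\theta\in[0,1]$.

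**Definition 2.** A *lattice flat* is the affine hull of a non-empty subset of $\mathbb Z^d$.

Every lattice flat is the solution set of finitely many linear equations with integer data. We use four classical results.

**Fenchel's theorem** ([17, Theorem 31.1], in sandwich form). *Let $U,V$ be convex sets, $\varphi:U\to\mathbb R$ a convex function and $a$ an affine function with $a\le\varphi$ on $U\cap V$. Assume that $\operatorname{ri}U\cap\operatorname{ri}V\ne\emptyset$, or that $V$ is a polyhedron meeting $\operatorname{ri}U$. Then some affine function $H$ satisfies $H\le\varphi$ on $U$ and $H\ge a$ on $V$.*

**Lovász's theorem** ([15], see [1] for a proof). *Let $d\ge1$. Every non-empty open convex subset of $\mathbb R^d$ without integer points lies in a polyhedron which has at most $2^d$ facets and no integer point in its interior, and which is the sum of a polytope and a proper linear subspace spanned by integer vectors.*

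**Dirichlet's theorem.** *For each $\varepsilon>0$ there is a positive integer $N$ such that for every $\xi\in\mathbb R^d$ some $j\in\{1,\dots,N\}$ satisfies $\operatorname{dist}(j\xi,\mathbb Z^d)<\varepsilon$.*

**Hoffman's bound** ([11]). *For a solvable finite system of linear equations and inequalities, the distance from $x$ to the solution set is at most a constant times the largest violation at $x$.*

**Lemma 1.** *Let $A$ be a lattice flat of positive dimension and $S$ a convex set with $\operatorname{aff}S=A$ and $S\cap\mathbb Z^d=\emptyset$. Then there is $c\in\mathbb Z^d$ such that $z\mapsto c^Tz$ is bounded on $S$ and not constant on $A$.*

**Proof.** Write $A=z_0+U\mathbb R^e$, with $z_0\in\mathbb Z^d$ and $U$ an integer $d\times e$ matrix of rank $e$. The convex set $S'=\{y:z_0+Uy\in S\}$ has non-empty interior and no integer points. Apply Lovász's theorem to its interior, and take a non-zero $c'\in\mathbb Z^e$ orthogonal to the resulting subspace. Then $c'^Ty$ is bounded on the interior of $S'$, hence on $S'$. A suitable positive multiple of $U(U^TU)^{-1}c'$ is the required vector. □

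### 2.2 Duality for the cone constrained mixed-integer problem

Let $X\subseteq\mathbb R^n$ be a convex set, $C\subseteq\mathbb R^m$ a non-empty closed convex cone, $g:X\to\mathbb R^m$ a $C$-convex map and $T$ a real $d\times n$ matrix, $d\ge0$. Put
$$\Gamma=\{x\in X:g(x)\in-C\},\qquad \Omega=\{x\in\Gamma:Tx\in\mathbb Z^d\}.$$
**Throughout the paper we assume $\Omega\neq\emptyset$.** For $A\subseteq\mathbb R^d$ we denote by $\Gamma_A$ and $\Omega_A$ the parts of these sets on which $Tx\in A$. Given a convex function $f:X\to\mathbb R$, the primal problem is
$$(P)\qquad\inf_{\substack{x\in X,\ g(x)\in-C,\\ Tx\in\mathbb Z^d}}f(x).$$

A *multiplier* is a triple $(p,q,s)\in\mathbb R^n\times C^*\times\mathbb R^d$. It defines the function
$$\ell_{p,q,s}(z)=s^Tz-f_X^*(p)-(q^Tg)_X^*(T^Ts-p),$$
which is affine or identically $-\infty$. These functions are the conjugate form of the optimality cuts of generalized Benders decomposition [10]. For $r\ge1$ the dual problem is
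$$(D_r)\qquad\sup_{\substack{p_i\in\mathbb R^n,\ q_i\in C^*,\ s_i\in\mathbb R^d,\\ i=1,\dots,r}}\ \ \inf_{z\in\mathbb Z^d}\ \max_{1\le i\le r}\ \ell_{p_i,q_i,s_i}(z).$$
For $d=0$ and $r=1$ this is the Fenchel-Lagrange dual of [5].

The Fenchel-Young inequality gives
$$\ell_{p,q,s}(z)\le\inf_{x\in X}\{f(x)+q^Tg(x)+s^T(z-Tx)\}.\tag{1}$$
For fixed $(q,s)$, some $p$ gives equality in (1) for all $z$. This follows from [17, Theorem 16.4], since $f$ and $q^Tg$ are convex functions with the same domain $X$.

Taking $z=Tx$ with $x\in\Omega$ in (1) yields weak duality, $v(D_r)\le v(P)$. We say that *strong duality* holds if $v(D_r)=v(P)$ and, when this value is finite, $(D_r)$ has an optimal solution. It holds trivially if $v(P)=-\infty$.

We measure the violation of the constraints by
$$\rho(x,z)=\|Tx-z\|+\operatorname{dist}(g(x),-C),\qquad x\in X,\ z\in\mathbb R^d.$$
This function is convex, because $\operatorname{dist}(\cdot,-C)$ is convex and $C$-increasing.

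**Definition 3.** A function $h:X\to\mathbb R$ is *controlled on* $Y\subseteq\mathbb R^d$ if there is $\lambda>0$ such that
$$\min\{h(x),1\}\le\lambda\rho(x,z)\qquad\forall x\in X,\ \forall z\in Y\cap\mathbb Z^d.$$
The set $Y$ is *uniformly infeasible* if $\inf\{\rho(x,z):x\in X,\ z\in Y\cap\mathbb Z^d\}>0$.

Thus $Y$ is uniformly infeasible exactly when the constant $1$ is controlled on $Y$, and then every function is controlled on $Y$. A function controlled on finitely many sets is controlled on their union.

Our constraint qualification is
$$(CQ)\qquad\begin{cases}\text{(i) } T(\Omega)=T(\Omega\cap\operatorname{ri}X);\\[2pt] \text{(ii) for every lattice flat }A\text{, every affine function}\\ \phantom{\text{(ii) }}\text{that is non-positive on }\Omega_A\text{ is controlled on }A.\end{cases}$$
The constant $\lambda$ in (ii) may depend on both the flat and the affine function.

Three propositions prepare the main theorem. The first computes the dual value without any constraint qualification. For $d=0$ it is the familiar link between multipliers and exact penalties (cf. [6]). The use of lattice-free polyhedra in its proof follows [2] and [3].

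**Proposition 1.** *Let $\lambda\ge0$ and*
$$v_\lambda=\inf_{x\in X,\ z\in\mathbb Z^d}\{f(x)+\lambda\rho(x,z)\}.$$
*If $\|q_i\|,\|s_i\|\le\lambda$ for all $i$, then the objective value in $(D_r)$ is at most $v_\lambda$. For $r=2^d$ there are such multipliers with objective value $v_\lambda$.*

**Proof.** For $q\in C^*$ we have $q^Tg(x)\le\|q\|\operatorname{dist}(g(x),-C)$, so the first assertion follows from (1).

For the second we may assume that $v_\lambda$ is finite. The function
$$\pi(z,w)=\inf_{x\in X}\{f(x)+\lambda\|Tx-z\|+\lambda\operatorname{dist}(g(x)+w,-C)\}$$
is convex on $\mathbb R^d\times\mathbb R^m$ and finite at $(0,0)$. It satisfies
$$\pi(z,w)\le\pi(z',w')+\lambda\|z-z'\|+\lambda\|w-w'\|,\tag{2}$$
so it is real-valued.

The set $S=\{z:\pi(z,0)<v_\lambda\}$ is open, convex and without integer points. Hence $\mathbb Z^d$ is covered by at most $2^d$ non-empty polyhedra $V_i$ disjoint from $S$. Indeed, if $S=\emptyset$ we take $\mathbb R^d$. Otherwise we take the closed outer half-spaces of the facets in Lovász's theorem.

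Fenchel's theorem, applied to $\pi$ and $V_i\times\{0\}$, gives an affine minorant $s_i^Tz+q_i^Tw+\gamma_i$ of $\pi$ with $s_i^Tz+\gamma_i\ge v_\lambda$ on $V_i$. By (2), $\|s_i\|,\|q_i\|\le\lambda$. For $x\in X$ and $y\in C$,
$$s_i^TTx-q_i^T(g(x)+y)+\gamma_i\le\pi(Tx,-g(x)-y)\le f(x).$$
Therefore $q_i\in C^*$ and $\gamma_i\le\inf_{x\in X}\{f(x)+q_i^Tg(x)-s_i^TTx\}$. Choosing $p_i$ with equality in (1), we get $\ell_{p_i,q_i,s_i}\ge v_\lambda$ on $V_i$. If this produces fewer than $2^d$ multipliers, we repeat one of them. □

The second proposition removes the truncation in Definition 3. Diophantine approximation plays a similar part in the finiteness property of [13] and [16].

**Proposition 2.** *If $t\in\mathbb R$ and $t-f$ is controlled on $\mathbb R^d$, then $v_{\lambda'}\ge t$ for some $\lambda'>0$.*

**Proof.** Let $\lambda$ be as in Definition 3, and let $N$ be given by Dirichlet's theorem for $\varepsilon=1/(2\lambda)$. Fix $x_0\in\Omega$. Since $\rho(x_0,Tx_0)=0$, we have $f(x_0)\ge t$. Put $\Delta=f(x_0)-t+1\ge1$.

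Let $x\in X$ and $\sigma=\max\{1,2\lambda\operatorname{dist}(g(x),-C)\}$. Choose $j$ in Dirichlet's theorem for $\xi=T(x-x_0)/(N\sigma)$, and put
$$\theta=\frac{j}{N\sigma}\in\Big[\frac1{N\sigma},\frac1\sigma\Big],\qquad x_\theta=x_0+\theta(x-x_0).$$
Then $\operatorname{dist}(Tx_\theta,\mathbb Z^d)<1/(2\lambda)$, and by convexity $\operatorname{dist}(g(x_\theta),-C)\le1/(2\lambda)$. So $\lambda\rho(x_\theta,z')<1$ for some $z'\in\mathbb Z^d$, which forces $f(x_\theta)>t-1$. The convexity of $f$ gives $\theta(f(x_0)-f(x))<\Delta$, and thus
$$t-f(x)\le f(x_0)-f(x)<N\Delta\sigma .$$

Now let $z\in\mathbb Z^d$. If $\lambda\rho(x,z)\ge1$, then $\sigma\le2\lambda\rho(x,z)$, so $t-f(x)\le2N\Delta\lambda\rho(x,z)$. If $\lambda\rho(x,z)<1$, the hypothesis gives $t-f(x)\le\lambda\rho(x,z)$. Hence we can take $\lambda'=2N\Delta\lambda$. □

The third proposition passes from affine to convex functions. Its proof branches along a direction of bounded width, an idea that goes back to Lenstra [14]. We first note that, for $c\in\mathbb R^d$, $\gamma\in\mathbb R$ and $e(x)=c^TTx-\gamma$,
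$$c^Tz\ge\gamma+1\quad\Longrightarrow\quad\min\{e(x),1\}\ge1-\|c\|\rho(x,z)\quad\forall x\in X.\tag{3}$$
In particular, if $e$ is controlled on $A$, then $\{z\in A:c^Tz\ge\gamma+1\}$ is uniformly infeasible.

**Proposition 3.** *Suppose that for every lattice flat $A$ there is a convex set $G\subseteq\Gamma_A$ such that*

*(a) $G$ is empty or meets $\operatorname{ri}X$;*

*(b) every affine function that is non-positive on $G$ is controlled on $A$;*

*(c) $A\setminus\operatorname{aff}T(G)$ is uniformly infeasible.*

*Then strong duality holds between $(P)$ and $(D_{2^d})$ for every convex $f:X\to\mathbb R$.*

**Proof.** We may assume that $t=v(P)$ is finite. We show by induction on $\dim A$ that $t-f$ is controlled on every lattice flat $A$. For $A=\mathbb R^d$, Propositions 2 and 1 and weak duality then give the assertion.

Fix $A$ and the corresponding set $G$. If $G\neq\emptyset$, then $\operatorname{ri}G\subseteq\operatorname{ri}X$ by (a) and [17, Corollary 6.5.2]. So Fenchel's theorem applies with $U=X$ and $V=G$.

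*Case 1: $\operatorname{aff}T(G)\ne A$.* The integer points of $\operatorname{aff}T(G)$, if there are any, span a lattice flat of smaller dimension. The induction hypothesis and (c) give the claim.

*Case 2: $\operatorname{aff}T(G)=A$ and $f\ge t$ on $G$.* There is an affine function $H$ with $H\le f$ on $X$ and $H\ge t$ on $G$. By (b), $t-H$ is controlled on $A$, and hence so is $t-f$.

If $\dim A=0$, then $G\subseteq\Omega$, so one of these two cases occurs. This starts the induction.

*Case 3: $\operatorname{aff}T(G)=A$ and $f(x')<t$ for some $x'\in G$.* The convex set
$$S=\{Tx:x\in G,\ f(x)<t\}$$
has no integer points, because $G\subseteq\Gamma$ and $t=v(P)$. For each $x\in G$, the points of the segment $[x',x]$ close to $x'$ satisfy $f<t$. Hence $\operatorname{aff}S=A$. By Lemma 1 there are $c\in\mathbb Z^d$ and a positive integer $N$ such that $c^Tz$ is not constant on $A$ and $|c^Tz|<N$ on $S$.

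Put $e(x)=c^TTx-N$ and $A_+=\{z\in A:c^Tz\ge N+1\}$. We claim that $t-f$ is controlled on $A_+$. If $e\le0$ on $G$, then $A_+$ is uniformly infeasible by (b) and (3), and the claim holds.

Otherwise the convex problem $\inf\{f(x):x\in G,\ e(x)\ge0\}$ satisfies Slater's condition, and its value is at least $t$. So there is $\mu\ge0$ with $f\ge t+\mu e$ on $G$. Fenchel's theorem gives an affine function $H$ with $H\le f$ on $X$ and $H\ge t+\mu e$ on $G$. By (b), the affine function $a=t+\mu e-H$ is controlled on $A$. For $x\in X$ and $z\in A_+$, (3) yields
$$t-f(x)\le a(x)-\mu e(x)\le a(x)+\mu\|c\|\rho(x,z).$$
Thus $\min\{t-f(x),1\}\le\min\{a(x),1\}+\mu\|c\|\rho(x,z)$, which proves the claim.

The same argument with $-c$ deals with $\{z\in A:c^Tz\le-N-1\}$. The remaining integer points of $A$ satisfy $c^Tz=j$ for an integer $j$ with $|j|\le N$. They lie in finitely many lattice flats of smaller dimension, to which the induction hypothesis applies. □

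We come to the main result.

**Theorem 1.** *The following statements are equivalent.*

*(a) The constraint qualification $(CQ)$ is fulfilled.*

*(b) For every convex $f:X\to\mathbb R$, strong duality holds between $(P)$ and $(D_{2^d})$.*

*(c) For every convex $f:X\to\mathbb R$, there is an $r\ge1$ such that strong duality holds between $(P)$ and $(D_r)$.*

**Proof.** (a)⇒(b). For a lattice flat $A$ take $G=\operatorname{conv}\Omega_A$. Conditions (a) and (b) of Proposition 3 follow from (i) and (ii). It remains to show that
$$A\setminus\operatorname{aff}T(\Omega_A)\ \text{ is uniformly infeasible.}\tag{4}$$
If $\Omega_A=\emptyset$, apply (ii) to the constant $1$. Otherwise $\operatorname{aff}T(\Omega_A)$ is a lattice flat, given by finitely many equations $c_j^Tz=\gamma_j$ with integer data. The functions $\pm(c_j^TTx-\gamma_j)$ vanish on $\Omega_A$, so they are controlled on $A$. Each integer point of the set in (4) satisfies $\pm(c_j^Tz-\gamma_j)\ge1$ for some $j$ and some sign. Hence (4) follows from (3).

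(b)⇒(c) is clear.

(c)⇒(a). By the first assertion of Proposition 1, for every convex $f$ with $v(P)$ finite there is $\lambda>0$ such that
$$v(P)-f(x)\le\lambda\rho(x,z)\qquad\forall x\in X,\ \forall z\in\mathbb Z^d.\tag{5}$$

Suppose that (i) fails. Then for some $z_0\in\mathbb Z^d$ the convex set $\Omega_{\{z_0\}}$ is non-empty and misses $\operatorname{ri}X$. By [17, Theorem 11.6] there is an affine function $h$ that vanishes on $\Omega_{\{z_0\}}$, is non-negative on $X$, and is positive at some $x_1\in X$. Consider the convex function
$$f(x)=\|Tx-z_0\|+\max\{1-\sqrt{h(x)},0\}.$$
It equals $1$ on $\Omega_{\{z_0\}}$ and is at least $1$ on the rest of $\Omega$, so $v(P)=1$. Take $x_0\in\Omega_{\{z_0\}}$ and apply (5) at $x=x_0+\theta(x_1-x_0)$ and $z=z_0$. By the convexity of $\rho$, all small $\theta>0$ satisfy
$$\sqrt{\theta h(x_1)}-\theta\|Tx_1-z_0\|\le\lambda\theta\rho(x_1,z_0),$$
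which is impossible.

To prove (ii), let $A$ be a lattice flat, given by equations $c_j^Tz=\gamma_j$ with integer data. Let $a$ be affine and non-positive on $\Omega_A$. The convex function
$$f(x)=\sum_j|c_j^TTx-\gamma_j|-\min\{a(x),1\}$$
is non-negative on $\Omega_A$. It is also non-negative on $\Omega\setminus\Omega_A$, where the sum is at least $1$. So $v(P)\ge0$. For $x\in X$ and $z\in A\cap\mathbb Z^d$, (5) gives
$$\min\{a(x),1\}\le\sum_j|c_j^T(Tx-z)|+\lambda\rho(x,z)\le\Big(\lambda+\sum_j\|c_j\|\Big)\rho(x,z).\qquad\square$$

**Remark 1.** Let $d=0$. By (1) and Propositions 1 and 2, applied to $f=-a$, condition (ii) says that every affine function $a$ that is non-positive on $\Omega$ satisfies $a\le q^Tg$ on $X$ for some $q\in C^*$. This is a Farkas property of the kind used in [8] and [12].

For arbitrary $d$, if $T(X)$ is bounded, it suffices to test (ii) on flats consisting of one point. Indeed, $\mathbb Z^d$ is then the union of a finite set and a uniformly infeasible set.

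We next give a condition of relative interior type. To allow linear constraints that need not hold strictly, write
$$g(x)=(g_0(x),Bx-b),\qquad C=C_0\times\mathbb R^l_+,$$
where $B$ is an $l\times n$ matrix. The choice $l=0$ is always possible. Put
$$R=\{Tx:x\in\operatorname{ri}X,\ g_0(x)\in-\operatorname{ri}C_0,\ Bx\le b\}.$$
For $l=0$, the relation $z\in R$ says that the convex problem obtained by fixing $Tx=z$ satisfies the constraint qualification of [5] (see [5, Theorem 3]). Consider
$$(CQ')\qquad A\setminus\operatorname{aff}(A\cap R)\ \text{ is uniformly infeasible for every lattice flat }A.$$
This holds, for instance, if $\mathbb Z^d\setminus R$ is uniformly infeasible.

**Theorem 2.** *$(CQ')$ holds if and only if $(CQ)$ holds and $T(\Omega)\subseteq R$. In particular, $(CQ')$ is sufficient for strong duality between $(P)$ and $(D_{2^d})$ for all convex $f:X\to\mathbb R$, and it is also necessary when $T(\Omega)\subseteq R$.*

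**Proof.** If $(CQ)$ holds and $T(\Omega)\subseteq R$, then $T(\Omega_A)\subseteq A\cap R$ for every lattice flat $A$. So $(CQ')$ follows from (4).

Conversely, assume $(CQ')$. For $z\in T(\Omega)$ the flat $\{z\}$ is not uniformly infeasible, so $z\in R$. By Theorem 1 it remains to verify the hypotheses of Proposition 3. If $A\cap R=\emptyset$, then $A$ is uniformly infeasible and we take $G=\emptyset$. Otherwise we take $G=\Gamma_A$. Then (a) is clear, and (c) holds because $A\cap R\subseteq T(G)$.

To prove (b), let $a$ be affine and non-positive on $\Gamma_A$. Put
$$Q_A=\{x\in\mathbb R^n:Tx\in A,\ Bx\le b\},\qquad M=\{(x,w):x\in X,\ w-g_0(x)\in C_0\}.$$
Hoffman's bound gives a constant $L$ such that
$$\operatorname{dist}(x,Q_A)\le L\rho(x,z)\qquad\forall x\in X,\ \forall z\in A.\tag{6}$$
The set $M$ is convex. As in [5], it follows from [17, Theorem 6.8] that
$$\operatorname{ri}M=\{(x,w):x\in\operatorname{ri}X,\ w-g_0(x)\in\operatorname{ri}C_0\}.\tag{7}$$
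So the polyhedron $Q_A\times\{0\}$ meets $\operatorname{ri}M$, and its intersection with $M$ is $\Gamma_A\times\{0\}$.

Fenchel's theorem, applied to the zero function on $M$, gives an affine function $H$ with $H\le0$ on $M$ and $H(\cdot,0)\ge a$ on $Q_A$. Since $(x,g_0(x)+y)\in M$ for $x\in X$ and $y\in C_0$, there is a constant $L_1$ with
$$H(x,0)\le L_1\operatorname{dist}(g_0(x),-C_0)\qquad\forall x\in X.$$
The affine function $a-H(\cdot,0)$ is non-positive on $Q_A$, so it is at most $L_2\operatorname{dist}(\cdot,Q_A)$ for some constant $L_2$. By (6), $a(x)\le(L_1+LL_2)\rho(x,z)$ for all $x\in X$ and $z\in A$. □

**Remark 2.** For $d=l=0$, since $\Omega\ne\emptyset$, condition $(CQ')$ reduces to $0\in g(\operatorname{ri}X)+\operatorname{ri}C$. Thus Theorem 2 contains [5, Theorem 1].

The condition $(CQ)$ is strictly weaker. For $d=0$, take $X=\mathbb R^2$, $C=\mathbb R_+$ and $g$ the distance to the closed unit disc. For $d=1$, take $X=\mathbb R$, $T=1$, $C=\mathbb R_+$ and $g(x)=(\max\{\frac12-x,0\})^2$. In the second system the non-positive integers form a uniformly infeasible set and all other integers are feasible, which gives (ii). Both systems satisfy $(CQ)$ and have $R=\emptyset$.

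The first example shows that the number of multipliers is optimal, even for a single linear constraint.

**Example 1.** Let $d\ge1$, $X=\mathbb R^d\times\mathbb R$, $T(y,\tau)=y$, $g(y,\tau)=\tau$ and $C=\{0\}$. Then $R=\mathbb R^d$, so $(CQ')$ holds. With $w=(1,2,\dots,2^{d-1})^T$, the function
$$f(y,\tau)=\|w\|^2\sum_{j=1}^dy_j(y_j-1)-\tfrac12(w^Ty)^2+\tfrac12(\tau-w^Ty)^2$$
is convex, and $v(P)=0$. For $z\in\{0,1\}^d$, inserting $x=(z,w^Tz-q)$ in (1) gives
$$\ell_{p,q,s}(z)\le-\tfrac12(w^Tz-q)^2.$$
The numbers $w^Tz$ run through $0,1,\dots,2^d-1$. If $r<2^d$, one of them has distance at least $\frac12$ from each of $q_1,\dots,q_r$. Hence $v(D_r)\le-\frac18$.

The next two examples explain the form of $(CQ')$. In both, $X=\mathbb R^d$, $T$ is the identity and $l=0$.

**Example 2.** Let $d=3$, $C=\mathbb R_+$, $f(x)=x_3$ and
$$g(x)=\big(x_2-\sqrt2x_1-\tfrac12\big)^2-x_3.$$
The square is never an integer on $\mathbb Z^3$, so $g$ has no integer zero. Thus every feasible integer point lies in $R$, and every other integer point, taken alone, is uniformly infeasible. The value $v(P)=1$ is attained at $(0,0,1)$.

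Since $\mathbb Z+\sqrt2\,\mathbb Z$ is dense in $\mathbb R$, the function $g$ takes arbitrarily small positive values at integer points of the flat $z_3=0$. So $v_\lambda\le0$ for all $\lambda$, and $v(D_r)\le0$ for all $r$ by Proposition 1. Flats of positive dimension therefore cannot be omitted.

**Example 3.** Let $d=2$, $C=\{0\}$, $f(x)=x_1$ and $g(x)=x_2-\sqrt2x_1$. Then $\Omega=\{0\}$, $v(P)=0$, and $R$ is the line $g=0$. Every lattice flat either meets $R$ or is uniformly infeasible. Yet there are integer points with $|g(z)|\le1$ and $z_1\to-\infty$, so $v(D_r)=-\infty$ for all $r$. Thus $(CQ')$ must also be imposed on the flats that meet $R$.

### 2.3 Ordinary mixed-integer convex programs as special case

Let $f,g_1,\dots,g_{m_0}:\mathbb R^n\to\mathbb R$ be convex, and consider the feasible problem
$$(P_o)\qquad\inf_{\substack{g_i(x)\le0,\ i=1,\dots,m_0,\\ Bx\le b,\ Tx\in\mathbb Z^d}}f(x).$$
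This is $(P)$ with $X=\mathbb R^n$ and $C_0=\mathbb R^{m_0}_+$. Here
$$R=\{Tx:Bx\le b,\ g_i(x)<0,\ i=1,\dots,m_0\}.$$

**Theorem 3.** *Let $T$ and $B$ be rational and $T(\Omega)\subseteq R$.*

*(a) Strong duality between $(P_o)$ and $(D_{2^d})$ holds for all convex $f$ if and only if every lattice flat disjoint from $R$ is uniformly infeasible.*

*(b) These statements are true if, for every non-zero recession direction $\xi$ of $\Gamma$ and every $x\in\mathbb R^n$, there is $\tau\ge0$ with $g_i(x+\tau\xi)<0$ for $i=1,\dots,m_0$.*

**Proof.** (a) By Theorem 2 it suffices to verify the requirement of $(CQ')$ for a lattice flat $A$ that meets $R$. Take $x'\in Q_A$ with $g_i(x')<0$ for all $i$. These inequalities persist near $x'$, so the set $E=\operatorname{aff}(A\cap R)$ equals $\operatorname{aff}T(Q_A)$.

Since $T$ and $B$ are rational, $E$ is a translate of a rational subspace $V$. The orthogonal projection of $\mathbb Z^d$ onto $V^\perp$ is a lattice. Hence the integer points outside $E$ have distance at least some $\varepsilon>0$ from $E$. For such a point $z\in A$ and any $x$, (6) gives
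$$\varepsilon\le\|z-Tx\|+\|T\|\operatorname{dist}(x,Q_A)\le(1+L\|T\|)\rho(x,z).$$

(b) Let $A$ be a lattice flat disjoint from $R$. If $Q_A=\emptyset$, the polyhedra $\{(Tx,Bx+y):x\in\mathbb R^n,\ y\ge0\}$ and $A\times\{b\}$ are disjoint. They are then at positive distance, so $A$ is uniformly infeasible.

Let $Q_A\ne\emptyset$. We claim that the closed convex set
$$W=\{x:\operatorname{dist}(Tx,A)+\operatorname{dist}(g(x),-C)\le1\}$$
is bounded. Otherwise it contains a half-line with direction $\xi\neq0$. Then $T\xi$ is parallel to $A$, $B\xi\le0$, and each $g_i$ is non-increasing in the direction $\xi$ ([17, Theorem 8.6]). So $\xi$ is a recession direction of both $\Gamma$ and $Q_A$. Applying the hypothesis to a point of $Q_A$ gives $A\cap R\ne\emptyset$, a contradiction.

Suppose now that $\rho(x_j,z_j)\to0$ with $z_j\in A\cap\mathbb Z^d$. Then $x_j\in W$ for large $j$, and a subsequence converges to a point of $\Omega_A$. This contradicts $T(\Omega)\subseteq R$. □

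The hypothesis in (b) holds whenever $\Gamma$ is bounded. It also holds for a single quadratic constraint describing a solid elliptic paraboloid, whatever the direction of its axis.

## 3 The mixed-integer problem with composed objective function

### 3.1 The cone constrained case

We keep the constraints of Section 2.2. Let $K\subseteq\mathbb R^k$ be a non-empty closed convex cone and $D\subseteq\mathbb R^k$ a convex set. Let $f:D\to\mathbb R$ be convex and $K$-increasing, and let $F:X\to\mathbb R^k$ be $K$-convex with $F(X)\subseteq D$. Then $f\circ F$ is convex on $X$. We consider
$$(P_c)\qquad\inf_{\substack{x\in X,\ g(x)\in-C,\\ Tx\in\mathbb Z^d}}f(F(x)).$$
To multipliers $(\alpha_i,\beta_i,u_i,s_i)\in C^*\times K^*\times\mathbb R^n\times\mathbb R^d$ we associate
$$L_i(z)=s_i^Tz-f_D^*(\beta_i)-(\beta_i^TF)_X^*(u_i)-(\alpha_i^Tg)_X^*(T^Ts_i-u_i).$$
The dual problem is
$$(D_c)\qquad\sup_{\substack{(\alpha_i,\beta_i,u_i,s_i),\\ i=1,\dots,2^d}}\ \inf_{z\in\mathbb Z^d}\ \max_{1\le i\le2^d}L_i(z).$$
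On the composition we impose the condition from [5],
$$(CQ_u)\qquad\exists x'\in\operatorname{ri}X:\ F(x')\in\operatorname{ri}D-\operatorname{ri}K.$$
The point $x'$ need not satisfy the cone constraint or the integrality constraint.

The next formula is known ([5, Section 4], see also [7]). We include a short proof in the present setting.

**Proposition 4.** *If $(CQ_u)$ holds, then for every $u\in\mathbb R^n$*
$$(f\circ F)_X^*(u)=\min_{\beta\in K^*}\{f_D^*(\beta)+(\beta^TF)_X^*(u)\}.$$

**Proof.** The inequality "$\le$" follows from the Fenchel-Young inequality, so we may assume that $\gamma=(f\circ F)^*_X(u)$ is finite. Let $V=\{(x,y):x\in X,\ y-F(x)\in K\}$. By $(CQ_u)$ and the analogue of (7), $\operatorname{ri}V$ meets $\mathbb R^n\times\operatorname{ri}D$. By monotonicity, $f(y)\ge u^Tx-\gamma$ on $V\cap(\mathbb R^n\times D)$.

Fenchel's theorem gives an affine function $H$ with $H(x,y)\le f(y)$ on $\mathbb R^n\times D$ and $H(x,y)\ge u^Tx-\gamma$ on $V$. The first inequality forces $H(x,y)=\beta^Ty-\eta$ with $\eta\ge f_D^*(\beta)$. The second gives $\beta\in K^*$ and $(\beta^TF)_X^*(u)\le\gamma-\eta$. □

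**Theorem 4.** *Strong duality holds between $(P_c)$ and $(D_c)$ for all data $(K,D,f,F)$ as above that satisfy $(CQ_u)$ if and only if $(CQ)$ is fulfilled. In particular, it holds under $(CQ')$ and $(CQ_u)$.*

**Proof.** Assume $(CQ)$ and apply Theorem 1 to $f\circ F$. Substituting the formula of Proposition 4 for each $(f\circ F)^*_X(p_i)$ turns $(D_{2^d})$ into $(D_c)$. The optimal value and its attainment are preserved, because the minimizing $\beta_i$ does not depend on $z$.

Conversely, let $F:X\to\mathbb R$ be any convex function, and take $K=\mathbb R_+$, $D=\mathbb R$ and $f(y)=y$. Then $(CQ_u)$ holds, $f_D^*(1)=0$, and $f_D^*(\beta)=+\infty$ for $\beta\ne1$. So $(D_c)$ reduces to $(D_{2^d})$ for the objective function $F$, and Theorem 1 gives $(CQ)$.

The last assertion follows from Theorem 2. □

**Remark 3.** For $d=0$ the problems $(P_c)$ and $(D_c)$ are those of [5]. The hypothesis of [5, Theorem 5] is that some $x'\in\operatorname{ri}X$ satisfies $g(x')\in-\operatorname{ri}C$ and $F(x')\in\operatorname{ri}D-\operatorname{ri}K$. It implies feasibility, $(CQ')$ and $(CQ_u)$, so that theorem is a special case of Theorem 4.

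Strong duality leads to the following optimality conditions.

**Theorem 5.** *(a) Let $(CQ)$ and $(CQ_u)$ hold, and let $\bar x$ solve $(P_c)$. Then there are $2^d$ multipliers such that*

*(i) $f_D^*(\beta_1)+f(F(\bar x))=\beta_1^TF(\bar x)$,*

*(ii) $(\beta_1^TF)_X^*(u_1)+\beta_1^TF(\bar x)=u_1^T\bar x$,*

*(iii) $(\alpha_1^Tg)_X^*(T^Ts_1-u_1)+\alpha_1^Tg(\bar x)=(T^Ts_1-u_1)^T\bar x$,*

*(iv) $\alpha_1^Tg(\bar x)=0$,*

*(v) the system $L_i(z)<L_1(T\bar x)$, $i=1,\dots,2^d$, has no integer solution.*

*(b) If $\bar x\in\Omega$ and $2^d$ multipliers satisfy (i)–(v), then $\bar x$ solves $(P_c)$, the multipliers solve $(D_c)$, and the optimal values agree. No constraint qualification is needed here.*

**Proof.** For $\bar x\in\Omega$, the difference $f(F(\bar x))-L_1(T\bar x)$ is the sum of four non-negative terms: the Fenchel-Young gaps in (i)–(iii), and $-\alpha_1^Tg(\bar x)$. Hence (i)–(iv) hold exactly when $L_1(T\bar x)=f(F(\bar x))$. In that case (v) says that the dual objective value is at least $f(F(\bar x))$. Together with weak duality this proves (b).

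For (a), take a dual solution from Theorem 4. Then $\max_iL_i(T\bar x)=f(F(\bar x))$, and we renumber so that the maximum is attained at $i=1$. □

### 3.2 The case without cone constraints

Take $g=0$ and $C=\{0\}$, so that $\Omega=\{x\in X:Tx\in\mathbb Z^d\}$. The best choice of $u_i$ in $L_i$ is then $T^Ts_i$, and the two problems become
$$(P_u)\qquad\inf_{x\in X,\ Tx\in\mathbb Z^d}f(F(x)),$$
$$(D_u)\qquad\sup_{\substack{\beta_i\in K^*,\ s_i\in\mathbb R^d,\\ i=1,\dots,2^d}}\ \inf_{z\in\mathbb Z^d}\ \max_i\big\{s_i^Tz-f_D^*(\beta_i)-(\beta_i^TF)_X^*(T^Ts_i)\big\}.$$
Here $R=\operatorname{ri}T(X)$ and $\inf_{x\in X}\rho(x,z)=\operatorname{dist}(z,T(X))$. So $(CQ')$ depends only on the set $T(X)$. It requires that, for every lattice flat $A$,
$$(CQ_T)\qquad\inf\big\{\operatorname{dist}(z,T(X)):z\in A\cap\mathbb Z^d,\ z\notin\operatorname{aff}(A\cap\operatorname{ri}T(X))\big\}>0.$$
This holds, for example, if $T(X)=\mathbb R^d$, or if $T(X)$ is bounded and has no integer point on its relative boundary.

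**Theorem 6.** *Strong duality holds between $(P_u)$ and $(D_u)$ for all $(K,D,f,F)$ satisfying $(CQ_u)$ if and only if $(CQ_T)$ is fulfilled.*

**Proof.** In this setting, part (i) of $(CQ)$ states precisely that $T(\Omega)\subseteq R$. By Theorem 2, $(CQ)$ is therefore equivalent to $(CQ_T)$, and Theorem 4 applies. □

## 4 The conjugate of a composition relative to a mixed-integer set

We keep the setting of Section 3.2, with $\Omega=\{x\in X:Tx\in\mathbb Z^d\}\ne\emptyset$. The conjugate of $f\circ F$ relative to this set, which is in general not convex, can be expressed by conjugates relative to the convex sets $D$ and $X$.

**Theorem 7.** *If $(CQ_T)$ and $(CQ_u)$ hold, then for every $p\in\mathbb R^n$*
$$(f\circ F)^*_\Omega(p)=\min_{\substack{\beta_i\in K^*,\ s_i\in\mathbb R^d,\\ i=1,\dots,2^d}}\ \sup_{z\in\mathbb Z^d}\ \min_i\big\{f_D^*(\beta_i)+(\beta_i^TF)_X^*(p+T^Ts_i)-s_i^Tz\big\}.\tag{8}$$
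*Conversely, if (8) holds at $p=0$ for all $(K,D,f,F)$ satisfying $(CQ_u)$, then $(CQ_T)$ is fulfilled.*

**Proof.** As shown above, $(CQ_T)$ is equivalent to $(CQ)$. Apply Theorem 1 to the convex function $x\mapsto f(F(x))-p^Tx$, whose infimum over $\Omega$ is $-(f\circ F)^*_\Omega(p)$. For this function the right-hand side of (1) equals $s^Tz-(f\circ F)_X^*(p+T^Ts)$. Changing signs gives
$$(f\circ F)^*_\Omega(p)=\min_{s_1,\dots,s_{2^d}}\ \sup_{z\in\mathbb Z^d}\ \min_i\big\{(f\circ F)_X^*(p+T^Ts_i)-s_i^Tz\big\},$$
and Proposition 4 yields (8).

At $p=0$, formula (8) expresses strong duality between $(P_u)$ and $(D_u)$. So the converse follows from Theorem 6. □

**Example 4.** Let $F:X\to(0,+\infty)$ be concave. As in [5, Example 2], take $K=(-\infty,0]$, $D=(0,+\infty)$ and $f(y)=1/y$. Then $(CQ_u)$ holds, and $f_D^*(-\beta)=-2\sqrt\beta$ for $\beta\ge0$. Under $(CQ_T)$ we obtain
$$\Big(\frac1F\Big)^*_\Omega(p)=\min_{\substack{\beta_i\ge0,\ s_i\in\mathbb R^d,\\ i=1,\dots,2^d}}\ \sup_{z\in\mathbb Z^d}\ \min_i\big\{(-\beta_iF)_X^*(p+T^Ts_i)-2\sqrt{\beta_i}-s_i^Tz\big\}.$$

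## 5 Conclusions

We have extended the strong duality theorems of [5] to feasible problems with $d$ integrality constraints, using the optimal number $2^d$ of Fenchel-Lagrange multipliers. The sufficient condition on the constraints has been replaced by $(CQ)$, which is necessary and sufficient for strong duality to hold for all real-valued convex objective functions on $X$. When each feasible integer value admits a generalized Slater point, $(CQ)$ coincides with the relative interior condition $(CQ')$. For compositions satisfying $(CQ_u)$ we have also obtained optimality conditions and a conjugate formula.

The necessity statements concern all objective functions at once. A particular objective function may enjoy strong duality without $(CQ)$. By Proposition 1, this happens exactly when $v_\lambda=v(P)$ for some $\lambda$. The condition $(CQ_u)$ has been taken over from [5] and is not claimed to be necessary.

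## References

[1] Averkov, G. (2013): *A proof of Lovász's theorem on maximal lattice-free sets*, Beiträge zur Algebra und Geometrie 54, pp. 105–109.

[2] Baes, M., Oertel, T., Weismantel, R. (2016): *Duality for mixed-integer convex minimization*, Mathematical Programming 158, pp. 547–564.

[3] Basu, A., Conforti, M., Cornuéjols, G., Weismantel, R., Weltge, S. (2017): *Optimality certificates for convex minimization and Helly numbers*, Operations Research Letters 45(6), pp. 671–674.

[4] Bhardwaj, A., Narayanan, V., Pathapati, A. (2022): *Exact augmented Lagrangian duality for mixed integer convex optimization*, arXiv:2209.13326.

[5] Boţ, R. I., Grad, S.-M., Wanka, G. (2004): *A new constraint qualification and conjugate duality for composed convex optimization problems*, Preprint 2004-15, Fakultät für Mathematik, Technische Universität Chemnitz.

[6] Burke, J. V. (1991): *Calmness and exact penalization*, SIAM Journal on Control and Optimization 29(2), pp. 493–497.

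[7] Burke, J. V., Hoheisel, T., Nguyen, Q. V. (2021): *A study of convex convex-composite functions via infimal convolution with applications*, Mathematics of Operations Research 46(4), pp. 1324–1348.

[8] Fang, D. H., Li, C., Ng, K. F. (2009): *Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming*, SIAM Journal on Optimization 20(3), pp. 1311–1332.

[9] Frenk, J. B. G., Kassay, G. (1999): *On classes of generalized convex functions, Gordan-Farkas type theorems, and Lagrangian duality*, Journal of Optimization Theory and Applications 102(2), pp. 315–343.

[10] Geoffrion, A. M. (1972): *Generalized Benders decomposition*, Journal of Optimization Theory and Applications 10(4), pp. 237–260.

[11] Hoffman, A. J. (1952): *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards 49(4), pp. 263–265.

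[12] Jeyakumar, V. (2008): *Constraint qualifications characterizing Lagrangian duality in convex optimization*, Journal of Optimization Theory and Applications 136(1), pp. 31–41.

[13] Kocuk, B., Morán R., D. A. (2019): *On subadditive duality for conic mixed-integer programs*, SIAM Journal on Optimization 29(3), pp. 2320–2336.

[14] Lenstra, H. W., Jr. (1983): *Integer programming with a fixed number of variables*, Mathematics of Operations Research 8(4), pp. 538–548.

[15] Lovász, L. (1989): *Geometry of numbers and integer programming*, in: Mathematical Programming: Recent Developments and Applications, edited by M. Iri, K. Tanabe, Kluwer, Dordrecht, pp. 177–201.

[16] Morán R., D. A., Dey, S. S., Vielma, J. P. (2012): *A strong dual for conic mixed-integer programs*, SIAM Journal on Optimization 22(3), pp. 1136–1150.

[17] Rockafellar, R. T. (1970): *Convex analysis*, Princeton University Press, Princeton.

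[18] Scott, M. S. (2025): *Bilateral facial reduction: qualification-free subdifferential calculus and exact duality*, arXiv:2510.12244.

[19] Vielma, J. P. (2026): *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843.
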